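# Sharp learning rates for continuous-time recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time tanh network with $n$ neurons is fitted to the first $k$ output derivatives of an unknown system. Sontag proved that the number of random experiments needed for generalization is at most of order $n^6+n^3\log k$. We obtain $n^2\log 2k+n\log\log M$, for every data distribution and simultaneously for all networks, where $M$ bounds the weights of the network and the derivatives of the training inputs. If the initial input value is quantized, or has a bounded conditional density and the data satisfy mild moment conditions, the dependence on $M$ disappears. A lower bound shows that $n^2\log 2k$ is the correct order in each of these settings.

*Keywords:* Recurrent neural networks; System identification; Sample complexity

## 1. Introduction

We study single-input, single-output systems

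$$\dot x=\tanh(Ax+bu),\qquad y=cx,\qquad x(0)=\xi, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b,\xi\in\mathbb R^n$, $c\in\mathbb R^{1\times n}$, and tanh acts coordinatewise. We call $\lambda=(A,b,c,\xi)$ a *net* of dimension $n$, and the entries of $A,b,c$ its *weights*.

A net has about $n^2$ parameters, but the sample complexity established by Sontag [15] is of order $n^6+n^3\log k$. The gap comes from the Karpinski–Macintyre bound for Pfaffian classes [9]. We know of no published improvement for this model. Hanson, Raginsky and Sontag [7] use the same estimate even when weights and inputs are bounded. Lower bounds of order $n\log(k/n)$ are known for related problems on linear systems [5, 12].

Our upper bounds rest on the fact that only $O(n)$ combinations of parameters enter the output derivatives transcendentally. These can be handled by polynomials of enormous degree at little cost. Our lower bound stores about $\log k$ bits in each of order $n^2$ weights. The value $u(0)$ serves as an address, and the derivatives of $u$ select a bit.

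### 1.1. The learning problem

We use the setting of [15]. Fix $k\ge1$. The vector $(y(0),\dots,y^{(k)}(0))$ produced by (1) is a function $Y_\lambda(\mu)$ of

$$\mu=(\mu_0,\mu'),\qquad \mu_0=u(0),\qquad \mu'=(u'(0),\dots,u^{(k-1)}(0)).$$

An experiment yields a pair $z=(\mu,\eta)\in\mathbb R^k\times\mathbb R^{k+1}$, where $\eta$ lists the measured output derivatives of the plant. The loss of a net is

$$f_\lambda(z)=\ell(Y_\lambda(\mu)-\eta),\qquad \ell(v)=\frac{\|v\|^2}{1+\|v\|^2}.$$

The training data $\mathbf z=(z_1,\dots,z_s)$ are independent with a common Borel law $P$. Write $P_s$ for their empirical measure. We wish to bound the difference between training loss and expected loss,

$$\operatorname{Dev}_\lambda=|P_sf_\lambda-Pf_\lambda|.$$

Throughout, $\log=\log_2$, and $C,c_0$ denote positive absolute constants whose values may change. Put

$$D=n^2\log 2k.$$

Let $M(\lambda,\mathbf z)$ be the least $M\ge4$ that bounds in absolute value the weights of $\lambda$ and the coordinates of $\mu'$ in the training data. It does not involve $\xi$, $\mu_0$ or $\eta$.

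**Theorem 1.** *For all $n,k,s\ge1$, $\delta\in(0,1)$ and every $P$, with probability at least $1-\delta$ every net of dimension $n$ satisfies*

$$\operatorname{Dev}_\lambda\le C\sqrt{\frac{D+\min\{n\log\log M(\lambda,\mathbf z),\ n^6+n^3\log k\}+\log(1/\delta)}{s}}.$$

The hypotheses are those of [15], and up to the constant the conclusion contains the theorem proved there. For all nets with $M\le 2^{(2k)^n}$, it gives accuracy $\varepsilon$ as soon as

$$s\ge \frac{C}{\varepsilon^2}\Big(n^2\log 2k+\log\frac1\delta\Big). \tag{2}$$

For the usual ways of generating inputs, the size of the weights plays no role.

**Theorem 2.** *Let $L\ge2$, and assume one of the following.*

*(a) Almost surely, $\mu_0$ lies in a fixed arithmetic progression with at most $L$ terms.*

*(b) Given $\mu'$, the variable $\mu_0$ has a density bounded by $L$. Moreover, $\mathbb E|\mu_0|\le L$ and $\mathbb E\log(1+\|\eta\|)\le L$.*

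*Then, with probability at least $1-\delta$, every net of dimension $n$, with arbitrary real weights, satisfies*

$$\operatorname{Dev}_\lambda\le C\sqrt{\frac{D+n\log L+\log(1/\delta)}{s}}.$$

Thus (2) suffices whenever $L\le(2k)^n$. Case (a) includes all experiments with $u(0)=0$, on any plant. Case (b) includes independent standard Gaussian input derivatives applied to a deterministic or noisy plant whose outputs satisfy the logarithmic moment condition.

**Theorem 3.** *Let $n\ge19$ and $k\ge2$. For each of (a) and (b), there is a law $P$ satisfying that condition with $L\le(nk)^C$, and a finite set $\Lambda$ of nets of dimension $n$ with $\log M(\lambda,\mathbf z)\le(nk)^C$ almost surely, such that for every $s$*

$$P^s\Big(\max_{\lambda\in\Lambda}\operatorname{Dev}_\lambda\ge c_0\min\{1,\sqrt{D/s}\}\Big)\ge c_0 .$$

Since $n\log(nk)\le2D$, the dependence of (2) on $n$, $k$ and $\varepsilon$ is optimal in all three settings.

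One case is not settled. When $P$ is arbitrary and $M$ is also unrestricted, we do not improve the order $n^6+n^3\log k$; see Section 3.3.

## 2. Proofs of the theorems

### 2.1. Formulas for output derivatives

The following representation is from [15]. The vector $\rho=\dot x$ satisfies

$$\dot\rho_i=(1-\rho_i^2)(A\rho+b\dot u)_i,$$

and $y^{(j)}=c\rho^{(j-1)}$ for $j\ge1$. Put $w=(A,b,c,c\xi)\in\mathbb R^{(n+1)^2}$ and $a=A\xi$. By induction,

$$Y_\lambda(\mu)=\mathcal Y(w,\rho,\mu'),\qquad \rho_i=\tanh(a_i+b_i\mu_0), \tag{3}$$

where the components of $\mathcal Y$ are polynomials of degree at most $k$ in $w$, $2k$ in $\rho$, and $k$ in $\mu'$. The coordinate $c\xi$ is the zeroth component and occurs nowhere else.

Each differentiation multiplies the sum of the absolute values of the coefficients by at most $4k(n+1)+k$. Hence, if the weights and the coordinates of $\mu'$ are bounded by $M\ge4$, then

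$$\|\mathcal Y(w,\rho,\mu')-\mathcal Y(w,\tilde\rho,\mu')\|\le(2nkM)^{Ck}\|\rho-\tilde\rho\|_\infty\qquad(\rho,\tilde\rho\in[-2,2]^n). \tag{4}$$

We also note that $\ell$ is 1-Lipschitz.

### 2.2. Pseudo-dimension estimates

The pseudo-dimension $\operatorname{PD}(\mathcal G)$ is the supremum of the $m$ for which some $m$ statements $g(z_i)>r_i$ take all $2^m$ combinations of truth values as $g$ ranges over $\mathcal G$.

As in [6], we use Warren's theorem [17]: the complement of the zero sets of $m\ge q$ polynomials of degree at most $d$ on $\mathbb R^q$ has at most $(Cdm/q)^q$ components. We need a version with two blocks of variables. Bounds of this type are known [3], and we include a short derivation.

**Lemma 4.** *Consider $m$ polynomials in $(w,v)\in\mathbb R^l\times\mathbb R^p$, of degree at most $d$ in $w$ and $\Delta$ in $v$, where $d,\Delta$ are positive integers. With $q=l+p$, they realize at most*

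$$\big(Cd(1+m/q)\big)^q\Delta^p$$

*sign vectors in $\{-,0,+\}^m$.*

**Proof.** Choose one point for each sign vector. Replace each polynomial $g$ by the pair $g\pm\gamma$. For small $\gamma>0$, the new polynomials are nonzero at the chosen points and still distinguish them by signs.

Let $R$ exceed every $|w_i|$ at these points, and let $T_\Delta$ be the Chebyshev polynomial. Substitute $w_i=RT_\Delta(\tilde w_i)$ and append the $l$ polynomials $T_\Delta'(\tilde w_i)$. Each chosen point has $\Delta^l$ preimages, and all these preimages lie in different components of the complement of the zero sets. Apply Warren's theorem with degree $(d+1)\Delta$ and $2m+q$ polynomials, padding with constants, and divide by $\Delta^l$. $\square$

We now count in two stages, in the manner of [1].

**Corollary 5.** *Let $\mathcal G$ be parameterized by points $(w,v)\in\mathbb R^{(n+1)^2}\times\mathbb R^{p}$, with $p\le3n$. Suppose that, for each $(z,r)$, the statement $g_{w,v}(z)>r$ is decided by inspecting*

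1. *the signs of at most $2n$ polynomials in $v$ of degree at most $\Delta$, and then*
2. *the signs of at most $k+3$ polynomials, which may depend on the first outcome, of degree at most $2k$ in $w$ and $\Delta$ in $v$.*

*Then $\operatorname{PD}(\mathcal G)\le C(D+n\log\Delta)$.*

**Proof.** We may take $p=3n$, so that $q=(n+1)^2+3n\le7n^2$. On $m\ge q$ pairs, the first stage has at most $(Cm\Delta)^{3n}$ outcomes. For each of them, the second has at most $(Ck^2m/q)^q\Delta^{3n}$. Since $q^{3n}\le C^q$, shattering implies

$$2^m\le(Ckm/q)^{2q}\Delta^{6n}.$$

Take logarithms and use $2\log(m/q)\le m/(2q)+C$. $\square$

### 2.3. Uniform approximation of expected loss

Let $\mathcal F$ be a class of $[0,1]$-valued Borel functions, each a pointwise limit of a sequence from a fixed countable subclass. Our loss classes have this property by continuity in $\lambda$.

**Proposition 6.** *Let $d\ge1$ and let $J$ be a positive integer. With probability at least $1-\delta$, the following implication holds. If, for each $1\le j\le J$, every member of $\mathcal F$ is within $2^{-j}$ in $L^2(P_s)$ of a member of a $[0,1]$-valued class $\mathcal G_j$ with $\operatorname{PD}(\mathcal G_j)\le jd$, then*

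$$\sup_{f\in\mathcal F}|P_sf-Pf|\le C\left(2^{-J}+\sqrt{\frac{d+\log(1/\delta)}s}\right).$$

**Proof.** With probability at least $1-\delta$, the supremum is at most $2\widehat R+C\sqrt{\log(2/\delta)/s}$, where $\widehat R$ is the empirical Rademacher average [4]. If $\mathcal F$ has $2^{1-j}$-covers of size $N_j$ in $L^2(P_s)$, Dudley's chaining inequality gives

$$\widehat R\le C2^{-J}+C\sum_{j\le J}2^{-j}\sqrt{\log(2N_j)/s}.$$

By Haussler's theorem [8], a $[0,1]$-valued class of pseudo-dimension at most $V\ge1$ has $\gamma$-covers in $L^2$ of size $(C/\gamma)^{2V}$. So we may take $\log N_j\le Cj^2d$, and the sum is at most $C\sqrt{d/s}$. $\square$

### 2.4. Proof of Theorem 1

Approximation of sigmoids by polynomial or rational functions is a familiar device in circuit complexity [13, 14]. Here the degree of the approximation will be charged to only $2n$ variables.

For $B\ge1$, some polynomial of degree at most $CB^2$ is within $2^{-B}$ of tanh on $[-B,B]$. Indeed, $|\tanh|\le1$ on the strip $|\operatorname{Im}\zeta|\le\pi/4$. Bernstein's theorem [16, Theorem 8.2] therefore gives error at most $2\varrho^{-m}/(\varrho-1)$ in degree $m$, with $\varrho=1+\pi/(4B)$. Extend this polynomial by $1$ to the right of the interval and by $-1$ to the left. The resulting function $\sigma_B$ is within $2^{-B}$ of tanh on all of $\mathbb R$.

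Fix $M\ge4$, and let $\chi$ be the indicator of $\|\mu'\|_\infty\le M$. Let $\mathcal F_M$ consist of $\chi$ and the functions $\chi f_\lambda$ for nets with weights bounded by $M$. Form $\mathcal G_j$ by replacing tanh in (3) with $\sigma_B$, where

$$B=j+Ck\log(2nkM).$$

By (4), this changes each function by at most $2^{-j}$.

Apply Corollary 5 with $v=(a,b)$, treating the copies of $b$ in $w$ and $v$ as separate variables. The first stage inspects $a_i+b_i\mu_0\pm B$, which selects the polynomial pieces of $\sigma_B$. The second inspects $(1-r)\|\mathcal Y-\eta\|^2-r$. Here $\Delta\le CkB^2$, and the extra function $\chi$ raises the pseudo-dimension by at most one. Thus

$$\operatorname{PD}(\mathcal G_j)\le Cj(D+n\log\log M).$$

Use Proposition 6 with $J=s$ for each $M_i=2^{2^i}$, $i\ge1$, with failure probability $\delta2^{-i-1}$. Given a net, choose $i=\lceil\log\log M(\lambda,\mathbf z)\rceil$. The corresponding $\chi$ equals 1 on the training data, so

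$$\operatorname{Dev}_\lambda\le|P_s(\chi f_\lambda)-P(\chi f_\lambda)|+|P_s\chi-P\chi|\le C\sqrt{\frac{D+ni+\log(1/\delta)}s}.$$

This gives the first entry of the minimum.

For the second, the whole loss class has pseudo-dimension at most $C(n^6+n^3\log k)$ by [15, Corollary 7 and Section 2.4]. Apply Proposition 6 once more, with every $\mathcal G_j$ equal to that class and failure probability $\delta/2$. $\square$

### 2.5. Proof of Theorem 2

Write $\theta$ for the value of $\mu_0$, and put

$$E_i(\theta)=e^{2(a_i+b_i\theta)},\qquad Q=\prod_{i=1}^n(1+E_i)^{2k},\qquad U=(U_0,\dots,U_k)=QY_\lambda .$$

Since $\rho_i=(E_i-1)/(E_i+1)$, the functions $Q,U_0,\dots,U_k$ are polynomials of degree at most $k$ in $w$ and $2k$ in each $E_i$. On a grid $\theta_m=\theta_0+mh$, we have

$$E_i(\theta_m)=\Theta_iX_i^m,\qquad \Theta_i=E_i(\theta_0),\quad X_i=e^{2b_ih}. \tag{5}$$

This is the substitution used by Bartlett and Williamson [2] for feedforward nets. Let $v=(\Theta,X,b)$.

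In case (a), $f_\lambda(z)>r$ is equivalent to $(1-r)\|U-Q\eta\|^2>rQ^2$. Corollary 5 applies on the progression with $\Delta\le4nkL$, and Proposition 6 finishes the proof.

In case (b), we approximate each loss function outside a small set that depends on the net. We then show that no net can place many training points in its exceptional set. Fix $j\ge1$ and put

$$N=(2k+1)^n,\quad H=\lceil LN4^{j+2}\rceil,\quad K=H^4,\quad R=2^K,\quad h=H^{-12}.$$

Divide $[-H^3,H^3]$ into cells $[\theta_m,\theta_{m+1}]$ of length $h$. A value of $\mu_0$ on the grid is assigned to the cell on its right.

**Step 1: exceptional cells.** Fix $\lambda$ and $\mu'$. For $S\subseteq\{1,\dots,n\}$, let

$$W_S=\prod_{i\in S}E_i^{2k},\qquad Q^S=Q/W_S,\qquad U^S=U/W_S.$$

Each $g\in\{Q^S,U_0^S,\dots,U_k^S\}$ is a linear combination of the $N$ exponentials $e^{\nu\theta}$ with

$$\nu=2\langle\alpha-2k\mathbf 1_S,b\rangle,\qquad\alpha\in\{0,\dots,2k\}^n.$$

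One of these exponents is zero. As *test functions* take the $E_i-1$ (with $S=\emptyset$) and, for all $S$ and all such $g$,

$$g\pm R,\qquad g^{(K)}\pm K!\,h^{-K}/R.$$

For a test function $\phi$, list its exponents as $\nu_1,\dots,\nu_N$, in a fixed order of the $\alpha$. Define its chain by

$$\phi_0=\phi,\qquad \phi_i=\phi_{i-1}'-\nu_i\phi_{i-1},$$

so that $\phi_N=0$. In all there are at most $5N^3$ functions $\phi_i$ with $i<N$. By Rolle's theorem, each either vanishes identically or has fewer than $N$ real zeros.

Call a cell *steady* if each of these functions has the same sign at its two endpoints. At most $10N^4$ cells are not steady. On a steady cell all the signs are constant. This follows by downward induction, as in Thom's lemma: if $\phi_i$ has constant sign, then $e^{-\nu_i\theta}\phi_{i-1}$ is monotone.

Call a steady cell *rough* if some $g$ satisfies

$$|g|\le R\quad\text{and}\quad |g^{(K)}|>K!\,h^{-K}/R$$

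on it. These inequalities then hold on the whole run of consecutive steady cells containing it. That run has fewer than $K$ cells. Otherwise a $K$th finite difference of $g$ with step $h$ would have absolute value at most $2^KR$ and, by the mean value theorem, greater than $K!/R$. This would give $K!<8^K$, which is false for our $K$.

Hence at most $21KN^4\le H^9$ cells are unsteady or rough. Call $z$ *outlying* if $|\mu_0|\ge H^3$ or $\|\eta\|>2^{H^3}$. Call it *bad for $\lambda$* if it is outlying or its cell is unsteady or rough. The classification of cells depends only on $(\lambda,\mu')$. The density bound and Markov's inequality therefore give

$$P(z\text{ is bad for }\lambda)\le LH^9h+2LH^{-3}\le H^{-2}. \tag{6}$$

**Step 2: the approximating class.** Put $\hat f_\lambda(z)=0$ if $z$ is outlying. Otherwise let $\theta_m$ be the left endpoint of its cell, and let $S=\{i:E_i(\theta_m)>1\}$.

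- If $|U_i^S(\theta_m)|>R$ for some $i$, put $\hat f_\lambda(z)=1$.
- Otherwise, let $\hat Q,\hat U$ be the Taylor polynomials of degree $K-1$ of $Q^S,U^S$ at $\theta_m$, evaluated at $\mu_0$. Put $\hat f_\lambda(z)=\ell(\hat U/\hat Q-\eta)$, or $0$ if $\hat Q=0$.

We claim that

$$|f_\lambda(z)-\hat f_\lambda(z)|\le1/H\qquad\text{if }z\text{ is not bad for }\lambda. \tag{7}$$

The signs of the $E_i-1$ are constant on the cell, so $1\le Q^S\le4^{kn}\le2^H$ there. In the first case, the inequality $|U_i^S|>R$ holds throughout the cell. Thus

$$\|Y_\lambda(\mu)-\eta\|\ge R2^{-H}-2^{H^3}\ge H,$$

which gives (7).

In the second case, $Q^S$ and all the $U_i^S$ are bounded by $R$ on the cell. The cell is not rough, so each Taylor remainder is at most $1/R$. The function $(V,q)\mapsto\|V\|^2/(\|V\|^2+q^2)$ is 2-Lipschitz on $q\ge1/2$. Comparing its values at $(U^S-Q^S\eta,Q^S)$ and $(\hat U-\hat Q\eta,\hat Q)$ bounds the error by $2(k+2+\|\eta\|)/R\le1/H$. This proves (7).

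Differentiation in $\theta$ only multiplies each exponential by a linear form in $b$, which we read from $v$. By (5), $W_S(\theta_m)\hat Q$ and $W_S(\theta_m)\hat U$ are therefore polynomials of degree at most $k$ in $w$ and $H^C$ in $v$.

Corollary 5 now applies to $\mathcal G_j=\{\hat f_\lambda\}$. The first stage determines $S$. After clearing the positive denominator $W_S(\theta_m)$, the second inspects the $k+1$ quantities $U_i^S(\theta_m)^2-R^2$, together with $\hat Q$ and $(1-r)\|\hat U-\hat Q\eta\|^2-r\hat Q^2$. We obtain

$$\operatorname{PD}(\mathcal G_j)\le C(D+n\log H)\le Cj(D+n\log L). \tag{8}$$

**Step 3: no net has many bad training points.** Put $t=\lceil4^{-j}s/2\rceil$. We show that, if $t\ge Cn^2$, then

$$P^s(\text{some net has at least }t\text{ bad training points})\le2^{-t}. \tag{9}$$

This event is a projection of a Borel set, hence universally measurable.

Whether a given $z$ is bad is decided by the signs of the chain functions at two grid points. These are the signs of at most $H^C$ polynomials of degree at most $H^C$ in $(w,v)$. By Lemma 4, the bad sets cut out at most $(mH^C)^{7n^2}$ subsets of any $m$ points.

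We use a long ghost sample, as in [11]. Extend the training data to $Hs$ independent points. For a fixed net, (6) bounds the expected number of new bad points by $s/H\le t/2$. So, given any training set in the event (9), with probability at least $1/2$ some net has at least $t$ old bad points and at most $t$ new ones.

Now fix the $Hs$ points and permute them at random. A subset of size $r$ has at least $\max\{t,r/2\}$ members in the first $s$ positions with probability at most

$$2^rH^{-\max\{t,r/2\}}\le(4/H)^t.$$

The probability in (9) is consequently at most

$$2(sH^C)^{7n^2}(4/H)^t\le2H^{Cn^2}(4e/H)^t .$$

Here we used $s\le tH$, $t^{7n^2}\le e^t(7n^2)^{7n^2}$ and $7n^2\le H^2$. Since $H\ge384$, we have $4e/H\le H^{-1/4}/4$, and (9) follows.

Outside the event (9), inequality (7) gives, for all nets,

$$\|f_\lambda-\hat f_\lambda\|_{L^2(P_s)}^2\le4^{-j}/2+H^{-2}\le4^{-j}.$$

Let $J$ be the largest integer with $4^{-J}s\ge C(n^2+\log(1/\delta))$, for a sufficiently large $C$. If $J<1$, the theorem is trivial because $\operatorname{Dev}_\lambda\le1$. Otherwise the probabilities (9), for $1\le j\le J$, sum to at most $\delta/2$. Proposition 6, with (8) and failure probability $\delta/2$, completes the proof. $\square$

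### 2.6. Proof of Theorem 3

Two ingredients have precedents. Bits are extracted from a pole of a linear system by interpolation in [5], and products are simulated by limits of sigmoids in [10]. The additional ingredient is a feedback gain that can be prescribed at order $n^2$ values of $u(0)$ with only $O(n)$ states.

Call a quantity *moderate* if its absolute value is at most $2^{(nk)^C}$.

**Step 1: gated systems.** A *gated system* has a linear output and equations

$$\dot v_i=e^{\alpha_iu}(Fv)_i,\qquad i=1,\dots,p.$$

For $0<\tau<1$, take neurons $x_0\equiv1$ and $x_i^\pm$. Set $v_i=(x_i^+-x_i^-)/(8\tau^2)$ and

$$\dot x_i^\pm=\tanh\Big(\tfrac12\ln(1/\tau)\,x_0-\tfrac12\alpha_iu\pm\tau(Fv)_i\Big).$$

This is a net of dimension $2p+1$, and any initial value of $v$ can be prescribed. From $\tanh\zeta=2/(1+e^{-2\zeta})-1$ we get

$$\dot v_i=\frac{e^{\alpha_iu}\,\sinh(2\tau(Fv)_i)/(2\tau)}{1+2\tau e^{\alpha_iu}\cosh(2\tau(Fv)_i)+\tau^2e^{2\alpha_iu}}. \tag{10}$$

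The right side extends holomorphically to $\tau=0$, where it equals that of the gated system.

We will use the following estimate twice. Suppose that $\Phi(v,t,\tau)$ is holomorphic and bounded by $H\ge1$ on the polydisc of radius $1/H$ about $(v(0),0,0)$. The solution of $\dot v=\Phi$ is then holomorphic for $|t|<H^{-2}$ and $|\tau|<1/H$, and stays within 1 of $v(0)$. Cauchy's inequalities and the Schwarz lemma give

$$\|v^{(i)}(0;\tau)-v^{(i)}(0;0)\|_\infty\le2k!\,H^{2k+1}|\tau|\qquad(i\le k). \tag{11}$$

If $H$ and the output coefficients are moderate, any fixed accuracy in the output derivatives is thus reached with moderate $1/\tau$.

**Step 2: addresses and bits.** Data in $[-1,1]$ at the zeros of $T_m$ are interpolated by a polynomial $\sum_{i<m}a_iT_i$ with $|a_i|\le2$, by discrete orthogonality. Its derivative is bounded by $2m^3$ on $[-1,1]$, and its monomial coefficients by $C^m$. The zeros are at least $1/(2m^2)$ from one another and from $\pm1$.

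Assume first that $k\ge5$. Put $N=\lfloor(n-11)/4\rfloor\ge2$, and let $K=2^\kappa$ be the largest power of two not exceeding $(k-1)/2$. Label the zeros of $T_K$ by the binary words of length $\kappa$. For $1\le r\le\kappa$, let $\pi_r(X)=\sum_{j<K}\pi_{rj}X^j$ interpolate the $r$th bit of the label.

Choose $\theta_1,\dots,\theta_{N^2}$ so that the numbers $e^{\theta_i}-2$ are the zeros of $T_{N^2}$. Given a table $\beta\in\{0,1\}^{N^2\times\kappa}$, let $G(X)=\sum_{j<N^2}G_jX^j$ take at $e^{\theta_i}$ the zero of $T_K$ labelled by row $i$ of $\beta$.

Put $h=1/(1000K^3N^6)$. The intervals $I_i=[\theta_i,\theta_i+h]$ are disjoint and lie in $[0,\ln3]$. On $I_i$, the function $e^\theta$ varies by at most $4h$, so $G(e^\theta)$ varies by at most $0.008K^{-3}$. Hence

$$|G(e^\theta)|\le1,\qquad|\pi_r(G(e^\theta))-\beta_{ir}|\le0.016\qquad(\theta\in I_i). \tag{12}$$

**Step 3: the system.** Let $R$ be large and $\tau_0>0$ small. Consider the gated system

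$$\begin{gathered}
\dot v_0=0,\quad\dot v_1=v_0,\quad\dot v_2=e^uv_0,\quad\dot v_3=e^uv_1,\quad\dot v_4=v_2,\\
\dot p_m=e^{Nmu}y,\qquad\dot q_j=Re^{ju}\sum_{m=0}^{N-1}G_{j+Nm}\,p_m\qquad(0\le j,m<N),\\
y=\frac{v_3-v_4}{\tau_0}+\sum_{j=0}^{N-1}q_j .
\end{gathered}$$

Start it with $v_0=1$ and all other states zero. Apply the input $u(t)=\theta+\tau_0\psi_r(t)$, where $\theta\in I_i$ and the polynomial $\psi_r$ is defined by

$$\psi_r(0)=0,\qquad t\psi_r'(t)=\sum_{j<K}\pi_{rj}R^{-j}\frac{t^{k-2-2j}}{(k-2-2j)!}.$$

This is possible because every exponent on the right is positive.

The function $\omega=(v_3-v_4)/\tau_0$ satisfies

$$\ddot\omega=t\psi_r'(t)e^u,\qquad\omega(0)=\dot\omega(0)=0.$$

The equations for $(\omega,\dot\omega,p,q)$ are therefore holomorphic in $\tau_0$, including at $\tau_0=0$. There they reduce to

$$\ddot y=e^\theta t\psi_r'(t)+Rg\,y,\qquad y(0)=\dot y(0)=0,\qquad g=G(e^\theta).$$

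Repeated differentiation gives

$$y^{(k-2m)}(0)=e^\theta R^{-m}\sum_{m\le j<K}\pi_{rj}\,g^{j-m}\qquad(0\le 2m\le k),$$

and the derivatives of the other parity vanish. In particular, $y^{(k)}(0)=e^\theta\pi_r(g)$.

Choose a moderate $R$ so that the vector of lower derivatives has norm at most $0.01$. By (11), choose $\tau_0$ with moderate reciprocal so that the vector of output derivatives changes by at most $0.01$. Finally, simulate the gated system by (10), choosing $\tau$ in the same way. At both uses of (11), $H$ can be taken moderate, because the coefficients already chosen are moderate and the gate exponents are at most $N^2$. All these choices are uniform in $\beta,i,r,\theta$.

The resulting net $\lambda_\beta$ has moderate weights and dimension $4N+11$. We pad it to dimension $n$ with idle neurons. The input derivatives are moderate too. By (12),

$$\|Y_{\lambda_\beta}(\mu)-(0,\dots,0,e^\theta\beta_{ir})\|\le0.1. \tag{13}$$

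With $\eta=0$, it follows that

$$f_{\lambda_\beta}\le0.01\ \text{ if }\beta_{ir}=0,\qquad f_{\lambda_\beta}\ge0.44\ \text{ if }\beta_{ir}=1. \tag{14}$$

For $2\le k\le4$, take $\kappa=1$, $K=2$, $R=1$ and constant inputs, and choose $G$ with $G(e^{\theta_i})=\beta_{i1}$. Use $\dot p_m=e^{Nmu}v_0$ and $y=\sum q_j$ in the system above. Then $y=G(e^\theta)t^2/2$, and (14) follows in the same way.

**Step 4: the distributions.** There are $V=N^2\kappa\ge c_0D$ blocks $B=(i,r)$. Draw one uniformly, use the corresponding input, and set $\eta=0$. For (a), take $\theta$ to be the first multiple of $h$ in $I_i$. For (b), take $\theta$ uniform on $I_i$; it is then independent of $\mu'$. In both cases $L=2/h$ suffices.

Let $s_B$ be the number of samples in block $B$, and put $e_B=s_B/s-1/V$ and $Z=\max_\beta\operatorname{Dev}_{\lambda_\beta}$. Condition on the counts, and choose $\beta_B=1$ exactly when $e_B>0$. Let $\bar f_B$ be the mean of $f_{\lambda_\beta}$ on block $B$. Since $\sum e_B=0$, (14) gives

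$$\mathbb E[Z\mid(s_B)]\ge\sum_Be_B\bar f_B\ge0.2\sum_B|e_B|.$$

The binomial variable $s_B$ has variance $\nu=(s/V)(1-1/V)$ and fourth central moment at most $\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|s_B-s/V|\ge\nu/\sqrt{1+3\nu}$. As $V\ge4$, we conclude that

$$\mathbb EZ\ge c_0\min\{1,\sqrt{V/s}\}.$$

Changing one sample changes $Z$ by at most $1/s$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le1/s\le C(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $c_0$. $\square$

## 3. Some remarks

### 3.1. Other losses

The loss in [7] has the form $\max_{j\le k}|\Lambda_j(Y_\lambda-\eta)|$, for fixed linear forms $\Lambda_1,\dots,\Lambda_k$. The complexity term obtained there is $k(n^6+n^3\log k)$.

Truncate this loss at 1, and let $M$ also bound the norms of the $\Lambda_j$. The argument of Section 2.4 then applies, with the $k$ polynomials $(\Lambda_j(\mathcal Y-\eta))^2-r^2$ in the second stage. The complexity term becomes $n^2\log2k+n\log\log M$.

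### 3.2. Arbitrary learning algorithms

The lower bound is not specific to minimizing the training loss. For $k\ge5$, use the inputs of Section 2.6, choose $\beta$ uniformly, and let the plant return $\eta=(0,\dots,0,e^\theta\beta_{ir})$. By (13), some net has expected loss at most $0.01$.

A learner with $s\le V/2$ samples has no information about at least half of the blocks. On each of them the two possible outputs are equally likely and at least 1 apart, so any prediction has mean loss at least $1/10$. The learner's expected loss, averaged over $\beta$, is therefore at least $1/20$.

### 3.3. The remaining case

If one takes the worst case over all laws and all real weights at once, the order of the sample complexity now lies between $n^2\log2k$ and $n^6+n^3\log k$, for $n\ge19$ and $k\ge2$. Theorems 1 and 2 restrict any family of examples that exceeds the lower order. Its weights or input derivatives must exceed $2^{(2k)^{Cn}}$ for every fixed $C$. Its laws must also violate both (a) and (b) for $L=(2k)^{Cn}$. We do not know whether such examples exist.

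## References

[1] P.L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Comput.* 10 (1998) 2159–2173.

[2] P.L. Bartlett, R.C. Williamson, The VC dimension and pseudodimension of two-layer neural networks with discrete inputs, *Neural Comput.* 8 (1996) 625–628.

[3] S. Basu, A. Rizzie, Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications, arXiv:1507.03958.

[4] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005) 323–375.

[5] B. DasGupta, E.D. Sontag, Sample complexity for learning recurrent perceptron mappings, *IEEE Trans. Inform. Theory* 42 (1996) 1479–1487.

[6] P. Goldberg, M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995) 131–148.

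[7] J. Hanson, M. Raginsky, E.D. Sontag, Learning recurrent neural net models of nonlinear systems, arXiv:2011.09573.

[8] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995) 217–232.

[9] M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.* 54 (1997) 169–176.

[10] P. Koiran, E.D. Sontag, Neural networks with quadratic VC dimension, *J. Comput. System Sci.* 54 (1997) 190–198.

[11] J. Komlós, J. Pach, G. Woeginger, Almost tight bounds for $\varepsilon$-nets, *Discrete Comput. Geom.* 7 (1992) 163–173.

[12] P. Kuusela, D. Ocone, E.D. Sontag, Learning complexity dimensions for a continuous-time control system, arXiv:math/0012163.

[13] J. Li, D. Reichman, R. Williams, T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910.

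[14] K.-Y. Siu, V.P. Roychowdhury, T. Kailath, Rational approximation techniques for analysis of neural networks, *IEEE Trans. Inform. Theory* 40 (1994) 455–466.

[15] E.D. Sontag, A learning result for continuous-time recurrent neural networks, *Systems Control Lett.* 34 (1998) 151–158.

[16] L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.

[17] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968) 167–178.
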